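# Randomly Placed Barriers Barely Slow Diffusion Above Isoperimetric Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much diffusion on a graph can be slowed by weakening randomly chosen edges, the baseline against which modal barriers have been tested. Consider a connected unit-weight graph made of $q$ clusters, each satisfying an isoperimetric inequality $|\partial S|\ge h\,\mathrm{vol}(S)^\theta$ with $\theta>1/2$. We prove that removing a fraction $\rho$ of the edge weight at random locations lowers each effective conductance by at most a fraction $C\rho$ in expectation. It also changes the state of the diffusion by at most $C\rho$ in mean square, relative to the initial state, at any given time. The constant $C$ depends only on $q,h,\theta$. For $q=1$ and bounded degree, we show that deleting a small fixed fraction $\epsilon$ of the edges at random lowers no Laplacian eigenvalue of a surviving component by more than a factor $1-C\epsilon$, with high probability and up to an inverse polylogarithmic cutoff. The exponent is sharp for conductance and diffusion: at $\theta=1/2$ there are graphs of maximum degree four on which an arbitrarily sparse random barrier causes an arbitrarily large slowdown.

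## I. Introduction

Transmission across a network can be slowed by lowering edge weights, and the resources for doing so are usually limited. Zhang, Sadler, Blum and Bhattacharya [1] use Laplacian eigenvectors to decide which edges to weaken. To show that the choice matters, they shuffle the same weights at random among the edges and compare the two diffusions numerically.

We ask when such a random barrier must fail. The question is delicate on sparse graphs. Random deletion isolates vertices, creates long dangling paths, and removes edges that lie on no short cycle. The new Laplacian therefore does not dominate any positive multiple of the old one.

The answer depends on an exponent. In [1], the connection of a sub-graph to the rest of the graph is measured by its boundary divided by the *square root* of its size. We show that this is the critical normalization. If boundaries inside the clusters grow like any larger power, a sparse random barrier has almost no effect. If they only grow like the square root, it can nearly stop the diffusion.

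### A. Related Work

On Euclidean lattices the stability of transport under random deletion is classical. See [2] for conductance and [3], [4] for the spectral gap of the largest component. Some of these results hold up to the percolation threshold, which ours do not, but their proofs use the geometry of the lattice.

On general graphs, matrix concentration controls the spectrum of a random sub-graph when all degrees are at least logarithmic [5], [6], or when every edge has effective resistance $O(1/\log n)$ [7]. Neither condition holds on large graphs of bounded degree.

For sparse graphs, percolation theory controls connectivity and cuts. Pete [8] and Hutchcroft [9] study the isoperimetry of percolation clusters and deduce their transience in several settings. Easo, Severo and Tassion [10] bound the number of minimal cutsets in uniformly transient graphs. Hartarsky, Severo and Teixeira [11] derive percolation from weighted isoperimetry. However, comparable cuts do not give comparable conductances or eigenvalues, and Cheeger's inequality loses a square. To our knowledge, no comparison with the conductances and spectrum of the original graph, with loss independent of $n$, was known under an isoperimetric hypothesis alone.

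Several ingredients come from earlier work. Lemma 1 counts cuts by random contraction, in the manner of [12] and [11]. Lemma 2 adapts the level-set bounds on resistance of [13]–[15], where the exponent $1/2$ already appears. Comparing derivatives by local modification goes back to [16], and the symmetrization in Lemma 4 follows [17].

### B. Contributions and Overview of Paper

Proposition 1 bounds the effect of shuffled barriers on conductance and diffusion for $\theta>1/2$ and any fixed number of clusters. Proposition 2 treats the whole low spectrum at once when $\theta>1/2$ and $q=1$. Proposition 3 shows that Proposition 1 fails at $\theta=1/2$.

Section II gives the definitions. Section III describes the argument and states the two positive results, and Section IV states the counterexample. Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, $m$ edges of unit weight, and maximum degree $d_{\max}$. Parallel edges are allowed and loops are not. Its Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots\le\lambda_{n-1}$. For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$, and let $\mathrm{vol}(S)$ be the sum of the degrees in $G$ of its vertices.

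Orient the edges arbitrarily and write $\nabla_ef$ for the difference of $f$ across $e$. For a sub-graph $G'$, put $\mathcal D_{G'}(f)=\sum_{e\in G'}(\nabla_ef)^2$. The effective resistance $R_{G'}(u,v)$ is the least constant such that $(f_u-f_v)^2\le R_{G'}(u,v)\,\mathcal D_{G'}(f)$ for all $f$. Given edge weights $w$, the effective conductance between disjoint non-empty sets is
$$\mathrm{cond}(X,Y)=\min\Big\{\sum_e w_e(\nabla_ef)^2:\ f|_X=0,\ f|_Y=1\Big\}.$$
Unmarked norms are Euclidean or operator norms.

**Definition 1** [*Shuffled Barrier*, following [1]]. Given $w_1,\dots,w_m\in[0,1]$, assign these weights to the edges by a uniformly random permutation, and let $L^S$ be the resulting Laplacian. The *resource fraction* is $\rho=\frac1m\sum_k(1-w_k)$. The unrestricted and shuffled transmissions from an initial state $\mathbf x$ are
$$\mathbf x^U(t)=e^{-tL}\mathbf x,\qquad \mathbf x^S(t)=e^{-tL^S}\mathbf x .$$
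The corresponding conductances are $\mathrm{cond}^U$ and $\mathrm{cond}^S$.

**Definition 2** [*Clustered Graph*]. Let $h,\theta\in(0,1]$. The graph $G$ is *$(q,h,\theta)$-clustered* if $V$ has a partition $V_0,\dots,V_{q-1}$ such that every $S\subseteq V_j$ with $\mathrm{vol}(S)\le\mathrm{vol}(V_j)/2$ has at least $h\,\mathrm{vol}(S)^\theta$ edges to $V_j\setminus S$.

The clusters may have very different sizes and may be joined by single edges. The number $1/(1-\theta)$ is their isoperimetric dimension. In bounded degree, expanders have $\theta=1$ and $d$-dimensional cubic grids have $\theta=1-1/d$.

The letter $C$ denotes constants that depend only on $q,h,\theta$ and may change from line to line.

## III. Transmission Under Shuffled Barriers

### A. Qualitative Description

Deleting an edge costs the square of its current times one plus the resistance of the remaining routes between its ends. That resistance is usually bounded. The difficulty is that the current could concentrate on the rare edges where it is large, so a tail bound for the resistance is not enough.

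When $\theta>1/2$, a large resistance is always explained by a large minimal cut of which at least half has been deleted. We restore such a cut. If it has $k$ edges, the restored configuration is more likely by a factor exponential in $k$. Its minimizing potential also has enough energy near the cut to pay for the original deletion, up to a factor polynomial in $k$. Summing over the possible cuts bounds the total loss by the total energy.

### B. Theoretical Foundation

#### 1) Conductance and Diffusion

**Proposition 1.** *Let $G$ be $(q,h,\theta)$-clustered with $\theta>1/2$. Every shuffled barrier with resource fraction $\rho$ satisfies the following.*

*i. For all disjoint non-empty $X,Y\subset V$,*
$$\mathbb E\,\mathrm{cond}^S(X,Y)\ \ge\ (1-C\rho)\,\mathrm{cond}^U(X,Y).$$

*ii. For all $\mathbf x\in\mathbb R^n$ and $t\ge0$,*
$$\mathbb E\,\|\mathbf x^S(t)-\mathbf x^U(t)\|^2\ \le\ C\rho\,\|\mathbf x\|^2 .$$

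*Proof.* See Appendices A and B. ∎

*Remarks on Proposition 1:*

i. The weights may be zero, and $C$ does not depend on $n$, $d_{\max}$ or $t$. We have not optimized $C$. The order $\rho$ in part i is best possible, since concavity gives $\mathbb E\,\mathrm{cond}^S\le(1-\rho)\,\mathrm{cond}^U$.

ii. If a fraction $\rho$ of the edges join different clusters, deleting exactly those edges stops inter-cluster transmission. Shuffling the same weights changes the state by only $O(\sqrt\rho)\|\mathbf x\|$ in root mean square.

iii. The modal weights of [1] are $w_e=\epsilon_B/(\epsilon_B+\breve r_e)$, where $\sum_e\breve r_e=\sum_{l<q}\lambda_l$. The proposition applies to their shuffled baseline with $\rho\le\sum_{l<q}\lambda_l/(m\epsilon_B)$.

iv. Part i covers a single start vertex and a single target vertex. Part ii is most informative for spread-out states, such as the indicator of a cluster. It is not a relative estimate for the value at one vertex.

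#### 2) The Low Spectrum

Proposition 1 concerns one state at a time. The next result excludes slow modes that depend on the barrier. Write $\lambda_l(K)$ for the Laplacian eigenvalues of a component $K$.

**Proposition 2.** *Let $G$ be $(1,h,\theta)$-clustered with $\theta>1/2$. Delete each edge independently with probability $\epsilon>0$, or, if $\epsilon m$ is an integer, delete a uniformly random set of $\epsilon m$ edges. With probability at least $1-1/n$, every remaining component $K$ satisfies*
$$\lambda_l(K)\ \ge\ (1-C\epsilon)\min\{\lambda_l,\lambda_*\}\quad\text{for all }1\le l<|K|,\qquad \lambda_*=\Big(\frac{\epsilon}{d_{\max}\ln 2m}\Big)^{C}.$$

*Proof.* See Appendix C. ∎

In particular, for bounded degree and small fixed $\epsilon$, the relaxation time of the largest component is at most $(1+C\epsilon)/\lambda_1+\mathrm{polylog}(n)$ with high probability. Some cutoff is needed because deletion creates long dangling paths even in bounded-degree expanders.

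## IV. Sharpness of the Exponent

**Proposition 3.** *There is an absolute $h>0$ with the following property. For every $\delta\in(0,1)$ there are a simple $(1,h,1/2)$-clustered graph of maximum degree four, a shuffled barrier with $\rho\le\delta$, disjoint sets $X,Y$ with $|X|=|Y|\ge n/3$, and a time $t$, such that*
$$\mathbb E\,\mathrm{cond}^S(X,Y)\le\delta\,\mathrm{cond}^U(X,Y),$$
*and the initial state $\mathbf x=\mathbf 1_Y$ satisfies*
$$\big\|\mathbf x^U(t)-\tfrac{|Y|}{n}\mathbf 1\big\|^2\le\delta\|\mathbf x\|^2,\qquad \mathbb E\,\|\mathbf x^S(t)-\mathbf x\|^2\le\delta\|\mathbf x\|^2 .$$

*Proof.* See Appendix D. ∎

Thus the unrestricted diffusion has nearly reached equilibrium while the shuffled one has barely moved. This is a statement about the worst graph with $\theta=1/2$, and individual graphs with this exponent may still be stable.

## V. Conclusion

On graphs with boundedly many clusters of isoperimetric dimension above two, a random barrier lowers expected conductances only in proportion to the resource it uses. A small budget must therefore be targeted to be effective. At dimension two this conclusion fails. We leave open whether a bound on the effective-resistance diameter alone implies Proposition 1.

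## Appendix

### A. Minimal Cuts and Effective Resistance

In Appendices A–C, $G$ is $(q,h,\theta)$-clustered with $\theta>1/2$. Appendices A and B use this only through the following property:

$$\text{among any }q+1\text{ disjoint non-empty sets, one has }|\partial S|\ge h\,\mathrm{vol}(S)^\theta. \tag{1}$$

Indeed, one of the sets holds at most half the volume of every cluster. For that set, $|\partial S|\ge h\sum_j\mathrm{vol}(S\cap V_j)^\theta\ge h\,\mathrm{vol}(S)^\theta$.

Call $S$ *weak* if $|\partial S|<\frac h4\mathrm{vol}(S)^\theta$. A *bond* is a cut whose two sides are non-empty and connected. Let $S$ be a side of a bond with $\mathrm{vol}(S)\le\mathrm{vol}(V)/2$. If $S$ is weak, we call the bond a *bottleneck*. Otherwise we call $S$ a *pocket* of *order* $|\partial S|$. A pocket of order at most $k$ has volume at most $(4k/h)^2$.

**Lemma 1.** *There is $\kappa=\kappa(q,h)$ such that, for every $k\ge1$, at most $\kappa^k$ bottlenecks have $k$ edges, and each vertex lies in at most $\kappa^k$ pockets of order $k$.*

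*Proof.* Start with the partition of $V$ into singleton blocks. While there are at least two blocks, *select* a block $A$ of least volume, breaking ties by a fixed rule. Choose a uniform edge of $\partial A$ and merge the two blocks it joins. Any two selected blocks are disjoint or nested, and nested ones differ in volume by a factor of at least two.

At most $q^2$ selected blocks are weak. By (1), no $q+1$ of them are disjoint. Nor do $q+1$ of them form a chain $A_0\subset\dots\subset A_q$. In that case
$$|\partial(A_i\setminus A_{i-1})|<\tfrac h2\mathrm{vol}(A_i)^\theta\le h\,\mathrm{vol}(A_i\setminus A_{i-1})^\theta,$$
so these differences and $A_0$ would contradict (1). There are thus at most $q$ minimal weak selected blocks, each contained in at most $q$ weak selected blocks.

Fix a bond $\Pi$ with $k$ edges. Consider the modified process that chooses uniformly from $\partial A\setminus\Pi$ and stops when the selected block is a whole side of $\Pi$. Until then, $\partial A\setminus\Pi$ is non-empty because the sides are connected. The probability of a run under the original process equals its modified probability times $\prod(1-a/d)$, where $d=|\partial A|$ and $a=|\partial A\cap\Pi|\le d-1$.

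A weak block contributes a factor of at least $1/(k+1)$. For other blocks with $a>0$, convexity gives
$$-\ln(1-a/d)\le a\,\frac{\ln d}{d-1}\le\frac a{\sqrt d}.$$
The selected blocks with volume in $[2^j,2^{j+1})$ are disjoint, so their values of $a$ sum to at most $2k$. Those that are not weak have $d\ge\frac h42^{j/2}$. Summing over $j$ shows that the product is at least $e^{-Ck}$.

Hence, with probability at least $e^{-Ck}$, the original process selects a side of $\Pi$ before choosing any edge of $\Pi$. This side has the smaller volume. In case of a tie, the other side is a block as well.

Every run selects at most $q^2$ weak blocks. It also produces at most $(4k/h)^2$ blocks of volume at most $(4k/h)^2$ containing a given vertex. Taking expectations bounds the two counts by $q^2e^{Ck}$ and $(4k/h)^2e^{Ck}$. ∎

**Lemma 2.** *Let $u,o$ lie in one component of a spanning sub-graph $G'$, and let $k\ge1$. If $G'$ contains at least a fraction $1/k$ of every bond of $G$ separating $u$ from $o$, then $R_{G'}(u,o)\le Ck^2$.*

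*Proof.* Let $K$ be that component. Let $\psi$ be the potential of the unit current from $u$ to $o$, with $\psi(o)=0$ and $\psi(u)=R=R_{G'}(u,o)$. For $0<t\le R$, both $\{\psi\ge t\}$ and $\{\psi<t\}$ are connected in $K$, since a component of either set containing no terminal would have non-zero net current.

Extend $\psi$ to each component of $G[V\setminus K]$ by the value at one of its neighbors in $K$. Then $S_t=\{v\in V:\psi(v)\ge t\}$ is a side of a bond of $G$. Let $b(t)$ be the number of edges of $G'$ in this bond. These edges lie in $K$ and carry total current one, all in the same direction. By hypothesis, $|\partial S_t|\le k\,b(t)$.

Set $t_0=R$. While $t_i>0$, set $b_i=b(t_i)$ and $t_{i+1}=t_i-2/b_i$. Then $R\le\sum_i2/b_i$. At least half of the $b_i$ edges have potential drop at most $2/b_i$, so
$$\mathrm{vol}(S_{t_{i+1}}\setminus S_{t_i})\ge b_i/2 .$$

For $r\ge0$, list in order the indices with $2^r\le b_i<2^{r+1}$, and put
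$$\nu_r=\big\lceil2^{1-r}(k2^{r+2}/h)^{1/\theta}\big\rceil .$$
If $i<j$ are $\nu_r$ places apart in this list, then $S_{t_j}\setminus S_{t_i}$ has volume at least $\nu_r2^{r-1}$ and fewer than $k2^{r+2}$ boundary edges. It therefore violates the inequality in (1). So the list has at most $(q+1)\nu_r$ entries, and
$$R\le\sum_{r\ge0}2^{1-r}(q+1)\nu_r\le C\sum_{r\ge0}\big(2^{-r}+k^22^{-r(2-1/\theta)}\big)\le Ck^2 .$$
The last series converges because $\theta>1/2$. ∎

### B. Proof of Proposition 1

Fix $\mathbf x\in\mathbb R^n$ and positive masses $\mu_v$. For a set $F$ of deleted edges, define
$$\mathcal C(F)=\min_f\Big[\mathcal D_{G-F}(f)+\sum_v\mu_v(f_v-x_v)^2\Big],$$
with minimizer $f^F$. Then $\mathcal C(F)$ decreases as $F$ grows. We split it among the edges as $\mathcal C(F)=\sum_{a\in E}\mathcal L_a(F)$, where
$$\mathcal L_a(F)=\mathbf 1_{a\notin F}(\nabla_af^F)^2+\sum_{v\in a}\frac{\mu_v(f^F_v-x_v)^2}{\deg v}.$$

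Let $F$ contain each edge independently with probability $\epsilon$. The main estimate is
$$\mathbb E\,\mathcal C(F)\ge(1-C\epsilon)\,\mathcal C(\emptyset). \tag{2}$$
By enlarging $C$, we may assume that $\epsilon$ is below a small constant.

**Blocked bonds.** A bond, or a pocket that it bounds, is *blocked* if at least half of the bond lies in $F$. For a bond with $k$ edges this has probability at most $2^k\epsilon^{\lceil k/2\rceil}$. Let $\beta(u)$ be the largest order of a blocked pocket containing $u$, or zero if there is none.

Fix a vertex $o$ of largest mass. Let $\mathcal A$ be the event that $\beta(o)=0$ and no bottleneck is blocked. This event persists when $F$ shrinks, and Lemma 1 gives $\mathbb P(\mathcal A^c)\le C\epsilon$.

On $\mathcal A$, every blocked bond separating $u$ from $o$ bounds a pocket containing $u$. Suppose $\beta(u)\le\ell$ with $\ell\ge2$, and let $K$ be the component of $u$ in $G-F$. There are two cases.

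(a) If $o\in K$, every bond separating $u$ from $o$ retains at least a fraction $1/\ell$ of its edges. Lemma 2 gives $R_{G-F}(u,o)\le C\ell^2$.

(b) If $o\notin K$, the component of $o$ in $G[V\setminus K]$ is a side of a fully deleted bond. Hence $K$ lies in a pocket of order at most $\ell$, and $|K|\le C\ell^2$.

**A distance between edges.** An edge *touches* a set if it has an endpoint in it. Join two edges by a step of length $k$ if they touch a common pocket of order $k$. Let $B(e,r)$ be the ball of radius $r$ about $e$ in the resulting path distance, which is symmetric. By Lemma 1, at most $2\kappa^k(4k/h)^2$ steps of length $k$ leave any edge. There are $2^r$ sequences of positive integers with sum at most $r$, so
$$|B(e,r)|\le C^r. \tag{3}$$

**Lemma 3.** *Let $F\in\mathcal A$, $D\subseteq F$ and $\ell\ge2$. Suppose that $|D|\le\ell$ and that $\beta(u)\le\ell$ at every endpoint $u$ of an edge of $D$. Then*
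$$\mathcal C(F\setminus D)-\mathcal C(F)\le C\ell^4\,\Sigma,$$
*where $\Sigma$ is the sum of $\mathcal L_a(F\setminus D)$ over the edges $a$ within distance $\ell$ of $D$.*

*Proof.* Put $f=f^{F\setminus D}$, $g=f-f^F$, and $Q=\mathcal D_{G-F}(g)+\sum_v\mu_vg_v^2$. Expanding the quadratic about $f^F$ gives
$$\mathcal C(F\setminus D)-\mathcal C(F)=Q+\sum_{e\in D}(\nabla_ef)^2\le Q+\Sigma .$$
Subtracting the two stationarity equations, tested against $g$, gives
$$Q=-\sum_{e\in D}\nabla_ef\,\nabla_eg .$$

Consider the at most $2\ell$ components $K$ of $G-F$ that contain an endpoint of $D$ but not $o$. Choose in each a vertex $v_K$ of largest mass. Let $\phi$ equal the constant $\phi_K=g_{v_K}-g_o$ on each such $K$, and zero elsewhere. Put $r=g-g_o-\phi$.

At every endpoint $u$ of $D$ we have $|r_u|\le C\ell\sqrt Q$. This follows from (a) if $u$ is connected to $o$, and otherwise from (b), using a path inside $K$.

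Since $\nabla\phi$ vanishes outside $F$, testing the stationarity equation of $f$ against $\phi$ yields
$$Q=-\sum_{e\in D}\nabla_ef\,\nabla_er+\sum_K\phi_K\sum_{v\in K}\mu_v(f_v-x_v).$$
The first term is at most $C\ell^{3/2}\sqrt{Q\Sigma}$.

For the second term, $\mu_o\ge\mu_{v_K}$ gives $|\phi_K|\le2\sqrt{Q/\mu_{v_K}}$. By (b), every edge touching $K$ is within distance $\ell$ of $D$. Cauchy–Schwarz therefore gives
$$\Big|\sum_{v\in K}\mu_v(f_v-x_v)\Big|\le\sqrt{|K|\,\mu_{v_K}\Sigma}.$$
Altogether $Q\le C\ell^2\sqrt{Q\Sigma}$, which proves the lemma. ∎

**Choosing the edges to restore.** Let $F\in\mathcal A$ and $e\in F$. If $e$ touches no blocked pocket, set $k=0$ and $D=\{e\}$.

Otherwise start with a blocked pocket of largest order touching $e$. Whenever a boundary edge of the current pocket touches a blocked pocket of more than twice its order, move to that pocket. The procedure stops at a pocket $S$ of some order $k$. Set
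$$D=\{e\}\cup(F\cap\partial S).$$

The orders visited sum to at most $2k$, so $\partial S\subseteq B(e,2k)$. Every endpoint of $D$ has $\beta\le2k$, and
$$\max(1,k/2)\le|D|\le k+1.$$
Lemma 3 with $\ell=2k+2$ and monotonicity give
$$\mathcal C(F\setminus e)-\mathcal C(F)\le C(k+1)^4\sum_{a\in B(e,4k+2)}\mathcal L_a(F\setminus D). \tag{4}$$

Given $e$ and $k$, the set $D$ belongs to a deterministic list of size at most $C^{k+1}$. Indeed, for $k\ge1$ it is specified by an edge of $B(e,2k)$, a pocket of order $k$ touching that edge, and a subset of the boundary of the pocket.

**Summation.** For each fixed $D$,
$$\mathbb E\big[\mathbf 1_{D\subseteq F}\,\mathcal L_a(F\setminus D)\big]\le\Big(\frac\epsilon{1-\epsilon}\Big)^{|D|}\mathbb E\,\mathcal L_a(F).$$
We sum (4) over $e$, $k$ and $D$. By (3) and symmetry, each $a$ lies in $B(e,4k+2)$ for at most $C^{k+1}$ edges $e$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{e\in F}\big(\mathcal C(F\setminus e)-\mathcal C(F)\big)\Big]\le\sum_{k\ge0}C^{k+1}(2\epsilon)^{\max(1,k/2)}\,\mathbb E\,\mathcal C(F)\le C\epsilon\,\mathcal C(\emptyset). \tag{5}$$

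Let $\Gamma(F)=\mathbf 1_{\mathcal A}(F)\,(\mathcal C(\emptyset)-\mathcal C(F))$. Differentiating the product measure gives
$$\epsilon\frac d{d\epsilon}\mathbb E\,\Gamma=\mathbb E\sum_{e\in F}\big(\Gamma(F)-\Gamma(F\setminus e)\big).$$
Outside $\mathcal A$ the summands are non-positive. On $\mathcal A$ they equal those in (5). Integrating from zero gives $\mathbb E\Gamma\le C\epsilon\,\mathcal C(\emptyset)$. Together with $\mathbb P(\mathcal A^c)\le C\epsilon$, this proves (2).

**Shuffled weights.** Define $\mathcal C^S$ in the same way using the shuffled weights $w^S$. Given these weights, delete each edge independently with probability $1-w^S_e$, obtaining a set $F$. A minimum of affine functions is concave, so $\mathbb E\,\mathcal C^S\ge\mathbb E\,\mathcal C(F)$.

The set $F$ is uniform given its size, and $\mathbb E|F|=\rho m$. The expected loss from deleting a uniform $j$-set increases with $j$, and $\mathbb P(\mathrm{Bin}(m,j/m)\ge j)\ge1/2$. By (2), this loss is at most $2C(j/m)\,\mathcal C(\emptyset)$. Averaging over $j$ gives
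$$\mathbb E\,\mathcal C^S\ge(1-C\rho)\,\mathcal C(\emptyset). \tag{6}$$

For part i, take $\mathbf x=\mathbf 1_Y$ in (6). Let the masses tend to infinity on $X\cup Y$ and to zero elsewhere.

For part ii, let $t>0$ and take all masses equal to $1/t$. Put $H=(I+tL)^{-1}$, $H^S=(I+tL^S)^{-1}$ and $\Delta=H^S-H$. Then $t\,\mathcal C(\emptyset)=\mathbf x^{\mathsf T}(I-H)\mathbf x$, and likewise for $\mathcal C^S$. Since $\mathbf x$ is arbitrary,
$$0\preceq\Delta\preceq I,\qquad\mathbb E\Delta\preceq C\rho I. \tag{7}$$
In particular, $\mathbb E\|\Delta y\|^2\le C\rho\|y\|^2$ for every deterministic complex vector $y$.

Fix a smooth compactly supported function $\varphi(z)=\int\hat\varphi(\xi)e^{i\xi z}d\xi$ that equals $e^{1-1/z}$ on $(0,1]$. Then $\varphi(H)=e^{-tL}$ and $\varphi(H^S)=e^{-tL^S}$. Duhamel's formula gives
$$\mathbf x^S(t)-\mathbf x^U(t)=\int i\xi\hat\varphi(\xi)\int_0^1e^{iu\xi H^S}\,\Delta\,e^{i(1-u)\xi H}\mathbf x\;du\,d\xi .$$
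The exponentials are unitary and $H$ is deterministic. By Minkowski's inequality, the root mean square norm is at most $\sqrt{C\rho}\,\|\mathbf x\|\int|\xi\hat\varphi(\xi)|\,d\xi$. ∎

### C. Proof of Proposition 2

Let $F$ again contain each edge independently with probability $\epsilon$, which we may assume small. We need a concentration bound that involves only the edges still present.

**Lemma 4.** *Let $W(F)$ be symmetric $n\times n$ matrices with $0\preceq W(F)\preceq I$. Suppose that $W(F\cup e)-W(F)=z_ez_e^{\mathsf T}$ for $e\notin F$, where $z_e$ may depend on $F$. Suppose that on an event $\mathcal B$,*
$$\|z_e\|^2\le\eta,\qquad\sum_{e\notin F}z_ez_e^{\mathsf T}\preceq\Lambda I .$$
*If $s,\Lambda\ge1$, $32s^2\eta\Lambda\le1$ and $8me^{2s}\,\mathbb P(\mathcal B^c)\le1$, then $\mathbb E\,e^{2s\|W-\mathbb EW\|}\le6n$.*

*Proof.* Let $F'$ be an independent copy of $F$. Put $\Xi=W(F)-W(F')$ and $\Phi=\sinh(s\Xi)$. By symmetry, $\mathbb E\Phi=0$. The Efron–Stein inequality, applied to each entry, gives
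$$\mathbb E\|\Phi\|_{\mathrm{Fr}}^2\le2\epsilon\,\mathbb E\sum_{e\notin F}\big\|\sinh\big(s(\Xi+z_ez_e^{\mathsf T})\big)-\Phi\big\|_{\mathrm{Fr}}^2, \tag{8}$$
where $\|\cdot\|_{\mathrm{Fr}}$ is the Frobenius norm.

On $\mathcal B$, let $z=z_e$ and $A=\Xi+\tau zz^{\mathsf T}$ for $0\le\tau\le1$. Duhamel's formula and Hölder's inequality for the spectral measure of $z$ give
$$\Big\|\frac d{d\tau}e^{\pm sA}\Big\|_{\mathrm{Fr}}\le s\int_0^1\|e^{\pm usA}z\|\,\|e^{\pm(1-u)sA}z\|\,du\le s\|z\|\,\|e^{\pm sA}z\| .$$
By Grönwall's inequality, $\|e^{\pm sA}z\|\le e^{s\eta}\|e^{\pm s\Xi}z\|\le2\|e^{\pm s\Xi}z\|$. Thus each summand in (8) is at most $4s^2\eta\,z^{\mathsf T}\cosh(2s\Xi)z$. Their sum is at most
$$4s^2\eta\Lambda\operatorname{tr}\cosh(2s\Xi)=4s^2\eta\Lambda\,(n+2\|\Phi\|_{\mathrm{Fr}}^2).$$

Outside $\mathcal B$, each summand is at most $ne^{2s}$. Hence $\mathbb E\|\Phi\|_{\mathrm{Fr}}^2\le\frac n2+\frac12\mathbb E\|\Phi\|_{\mathrm{Fr}}^2$. It follows that $\mathbb E\operatorname{tr}\cosh(2s\Xi)\le3n$, so $\mathbb Ee^{2s\|\Xi\|}\le6n$. Jensen's inequality in $F'$ finishes the proof. ∎

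**A good event.** Set $s=5\ln(2m)/\epsilon$, $k=\lceil3s\rceil$ and $\gamma=2\theta-1$. Let $\mathcal B$ be the event that no bond with more than $k$ edges is blocked. For small $\epsilon$, Lemma 1 gives $\mathbb P(\mathcal B^c)\le(n+1)e^{-k}$. This meets the last condition of Lemma 4.

On $\mathcal B$, let $G'$ be $G-F$ with at most one more edge deleted. It retains at least a quarter of every bond with more than $k$ edges. By Lemma 2, all resistances within its components are at most $R=Ck^2$.

Add a minimal set of edges of $G$ to make $G'$ connected, and call the result $\widehat G$. This graph contains at least a fraction $1/k$ of every bond. The same holds for every cut, since a cut is a disjoint union of bonds.

The components of $G'$ form a tree in $\widehat G$. A function $g$ on one component $K$ therefore extends linearly to a function $\tilde g$ on $V$ with $\mathcal D_{\widehat G}(\tilde g)=\mathcal D_K(g)$: give each branch the value at its point of attachment. Applying this to indicators and using $q=1$, we obtain
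$$|\partial_KS|\ge(h/k)\,|S|^\theta\qquad\text{for }S\subset K,\ |S|\le|K|/2, \tag{9}$$
where $\partial_KS$ is the boundary of $S$ in the component $K$.

Consequently, for every $N\ge1$ and every $g$ on $K$ with zero sum and $\|g\|_1\le2$,
$$\|g\|^2\le Cd_{\max}k^2N^{1-\gamma}\,\mathcal D_K(g)+8/N. \tag{10}$$
To see this, let $f$ have support of size at most $\min(N,|K|/2)$. Applying (9) to the level sets of $f^2$ gives
$$(h/k)N^{\theta-1}\|f\|^2\le\sum_{e\in K}|\nabla_e(f^2)|\le\sqrt{2d_{\max}\mathcal D_K(f)}\,\|f\| .$$
If $|K|\le2N$, use this for the positive and negative parts of $g$ minus a median. Otherwise use $f=(|g|-2/N)_+$, noting that $\|g\|^2\le2\|f\|^2+8/N$. This proves (10), which also holds for $G$ itself.

**Rank-one increments.** For $t,t_0\ge1$, let
$$H=(I+tL)^{-1},\quad H_F=(I+tL_{G-F})^{-1},\quad P=(I+t_0L)^{-1},\quad W(F)=P(H_F-H)P .$$
As in (7), estimate (2) gives $\|\mathbb EW\|\le C\epsilon$.

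For $e=uv\notin F$, put $b=\mathbf 1_u-\mathbf 1_v$ and $\sigma=t\,b^{\mathsf T}H_{F\cup e}b$. The Sherman–Morrison formula gives $H_{F\cup e}-H_F=y_ey_e^{\mathsf T}$, where
$$y_e=\sqrt{\frac t{1+\sigma}}\;H_{F\cup e}\,b=\sqrt{t(1+\sigma)}\;H_F\,b .$$
Thus $z_e=Py_e$. For an arbitrary $x$, put $f=H_Fx$. Then
$$(y_e^{\mathsf T}x)^2=(1+\sigma)\,t(\nabla_ef)^2,\qquad t\,\mathcal D_{G-F}(f)+\|x-f\|^2\le\|x\|^2. \tag{11}$$
We bound the increments on $\mathcal B$ in two cases.

*Case 1: $e$ is not a bridge of $G-F$.* Here $\sigma\le R$. The vector $g=H_{F\cup e}b$ is supported on one component $K$ of $G-F-e$. It has zero sum, $\|g\|_1\le2$ and $\mathcal D_K(g)\le\sigma/t^2$. Taking $N=t^{1+\gamma/2}$ in (10) gives
$$\|z_e\|^2\le\|y_e\|^2\le Cd_{\max}k^2\,t^{-\gamma/2}.$$

*Case 2: $e$ is a bridge.* In each component of $G-F$, fix a centroid of a spanning tree. Let $K_e$ be the side of $e$ that does not contain it, which is no larger than the other side. By (9), $|K_e|\le(k/h)^2$. Separating the constant mode on each side gives
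$$t/|K_e|\le\sigma\le2R+2t/|K_e| .$$
Hence $\|y_e\|_1\le2\sqrt{|K_e|}\le2k/h$.

For any vertex $v$, the vector $g=P\mathbf 1_v-\mathbf 1/n$ has $\mathcal D_G(g)\le1/t_0$. So (10) with $N=\sqrt{t_0}$ gives $\|g\|^2\le Cd_{\max}k^2/\sqrt{t_0}$. Since $y_e$ has zero sum,
$$\|z_e\|^2\le Cd_{\max}k^4/\sqrt{t_0}.$$

Summing the equation $tL_{G-F}f=x-f$ over $K_e$ shows that $t|\nabla_ef|=|\sum_{v\in K_e}(x_v-f_v)|$. Therefore
$$(y_e^{\mathsf T}x)^2\le(1+2R)\,t(\nabla_ef)^2+2\sum_{v\in K_e}(x_v-f_v)^2 .$$
A vertex lies in at most $R$ of the sets $K_e$, because each such bridge adds one to its resistance from the centroid.

Summing over both cases and using (11) gives $\sum_{e\notin F}z_ez_e^{\mathsf T}\preceq Ck^2I$.

**Concentration.** Choose $t_0$ to be a sufficiently large constant power of $d_{\max}\ln(2m)/\epsilon$. Then choose $1/\lambda_*$ to be a still larger constant power. We can arrange that Lemma 4 applies for every $t\ge1/\lambda_*$, and that
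$$2t_0k\sqrt{2d_{\max}\lambda_*}\le\epsilon^2. \tag{12}$$
For each such $t$, Markov's inequality gives $\|W\|\le C\epsilon$ except with probability $6n(2m)^{-10}$. By a union bound, with probability at least $1-(2m)^{-2}$, the event $\mathcal B$ holds and $\|W\|\le C\epsilon$ for every power of two $t\in[1/\lambda_*,2n^2]$. We work on this event.

**Eigenvalues.** Let $K$ be a component of $G-F$ and suppose $\lambda=\lambda_l(K)<\lambda_*$ with $l\ge1$. Since $\lambda\ge n^{-2}$, one of these values of $t$ has $1\le t\lambda<2$.

Extend the span of the first $l+1$ eigenvectors of $K$ to $V$ as above. Let $g$ be a unit vector in the resulting $(l+1)$-dimensional space. Then $\mathcal D_{G-F}(g)\le\mathcal D_{\widehat G}(g)\le\lambda$. Jensen's inequality gives $g^{\mathsf T}H_Fg\ge1/(1+t\lambda)$.

Comparing the cuts of $G$ and $\widehat G$ along the level sets of $g|g|$ gives
$$\mathcal D_G(g)\le2\sum_{e\in G}\big|\nabla_e(g|g|)\big|\le2k\sum_{e\in\widehat G}\big|\nabla_e(g|g|)\big|\le2k\sqrt{2d_{\max}\lambda}.$$
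By (12), $\|g-Pg\|^2\le t_0\mathcal D_G(g)\le\epsilon^2$. Hence
$$g^{\mathsf T}(H_F-H)g\le\|W\|+2\epsilon\le C\epsilon .$$
The min–max principle now yields
$$\frac1{1+t\lambda_l}\ge\frac1{1+t\lambda}-C\epsilon .$$
Since $1\le t\lambda<2$, it follows that $\lambda\ge(1-C\epsilon)\lambda_l$.

Finally, if $\epsilon m$ is an integer, it is the most likely value of $|F|$. Conditioning on this value multiplies the failure probability by at most $m+1$, and $(m+1)(2m)^{-2}\le1/n$. ∎

### D. Proof of Proposition 3

In this appendix all constants are absolute.

**Construction.** Take integers $k,r\ge3$ and a large even $M>kr^2$. Let $X$ and $Y$ be 3-regular expanders on $M^2$ vertices each, with edge expansion and spectral gap bounded below by absolute constants. Join them by $M$ disjoint paths, each with $k$ internal vertices.

Make each internal vertex the corner $(1,1)$ of its own $r\times r$ grid. Join each vertex in the last column of that grid to a vertex of $X$. Use distinct attachment vertices throughout. The graph is simple, has maximum degree four, and has $n\le3M^2$.

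**Isoperimetry.** Let $T$ be a subset of one grid. The number of its boundary edges in the grid, plus the number of its vertices in the last column, is at least $\sqrt{|T|}$. Indeed, each row meeting $T$ contributes one. If fewer than $\sqrt{|T|}$ rows meet $T$, then no column is full and more than $\sqrt{|T|}$ columns contribute.

Now let $S$ be a non-empty proper subset of $V$, and let $b=|\partial S|$. After complementing if necessary, $|S\cap X|\le|X|/2$. Expansion gives $|S\cap X|\le Cb$. Summing the grid inequality over all grids $Q$ gives
$$\sum_Q\sqrt{|S\cap Q|}\le b+|S\cap X|\le Cb,$$
so $S$ has at most $Cb^2$ grid vertices.

Expansion also gives $|S\cap Y|\le Cb$ or $|Y\setminus S|\le Cb$. Each of the $M$ paths is cut or has an end in $(S\cap X)\cup(Y\setminus S)$. In the second case, therefore, $M\le Cb$ and $|Y|\le Cb^2$. In both cases $\mathrm{vol}(S)\le Cb^2$. Thus the graph is $(1,h,1/2)$-clustered for an absolute $h$.

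**Unrestricted transmission.** The paths give $\mathrm{cond}^U(X,Y)\ge M/(k+1)$.

For any $f$, let $f_X$ and $f_Y$ be its means on the two expanders. The squared deviations from these means, on the respective expanders, sum to at most $C\mathcal D_G(f)$. Cauchy–Schwarz along the paths gives
$$M(f_X-f_Y)^2\le Ck\,\mathcal D_G(f).$$
Along the rows of the grids, it shows that the sum of $(f_v-f_X)^2$ over grid vertices is at most $Cr^2\mathcal D_G(f)$. Hence $\|f-f_X\mathbf 1\|^2\le CkM\,\mathcal D_G(f)$, and $\lambda_1\ge1/(CkM)$.

The claimed bound on $\mathbf x^U(t)$ therefore holds at $t=AkM$, where $A$ depends only on $\delta$.

**Shuffled transmission.** Use $\lfloor\delta m\rfloor$ zero weights and let the others be one. For large $M$, we have $\delta/2\le\rho\le\delta$.

The grid function $\phi(i,j)=1-\ln\max(i,j)/\ln r$ equals one at the corner, vanishes on the last column, and has energy at most $C/\ln r$. Define $f=0$ on $X$ and $f=1$ on $Y$. On each path that contains a deleted edge, set $f=\phi$ on the grids lying between $Y$ and the deleted edge nearest to $Y$. Set $f=0$ on all other grids.

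An intact path contributes energy one. A broken path and its grids contribute at most $Ck/\ln r$. Thus
$$\mathbb E\,f^{\mathsf T}L^Sf\le M\eta,\qquad\eta=(1-\delta/2)^k+Ck/\ln r .$$
In particular, $\mathbb E\,\mathrm{cond}^S(X,Y)\le M\eta$.

For $\mathbf x=\mathbf 1_Y$, we have $\|\mathbf x\|^2=M^2$ and $\|f-\mathbf x\|^2\le Mkr^2$. Using $(1-e^{-u})^2\le\min(1,u)$, we obtain
$$\mathbb E\|\mathbf x^S(t)-\mathbf x\|^2\le2tM\eta+2Mkr^2=\Big(2Ak\eta+\frac{2kr^2}M\Big)\|\mathbf x\|^2 .$$
Choose $k$ and then $r$ so that $k\eta$ is as small as required, and finally choose $M$ large. All three claims follow. ∎
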